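\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\Nt{N^{\mathrm{top}}}
\def\Nl{N^{\mathrm{lim}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\pr}{pr}

\title{T-stationarity is the exact limit of smooth regularization methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the strongest first-order stationarity concept that a smooth regularization method can guarantee. To each closed neighborhood retract of $\R^m$, e.g.\ each closed semialgebraic set, we attach a topological normal cone. It reproduces the known topologically relevant stationarity notions for complementarity, vanishing, switching, orthogonality type, and cardinality constraints. We prove that no relaxation, smoothing, or penalty scheme can exclude any of its elements, with or without auxiliary variables. Conversely, every such set has a relaxation by one polynomial inequality, independent of the objective function, which excludes everything else. Auxiliary variables are in general necessary for this. In particular, the Scholtes-type regularizations are optimal among all schemes. For a union of polyhedra, relaxations satisfying the Mangasarian-Fromovitz constraint qualification can guarantee Mordukhovich stationarity if and only if each connected component is convex. Finally, indices persist under every optimal relaxation with nondegenerate subproblems.
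\end{abstract}

\section{Introduction}

The method of Scholtes \cite{scholtes} replaces complementarity constraints by smooth inequalities depending on a parameter $t$, and follows Karush-Kuhn-Tucker (KKT) points as $t\to0$. Besides programs with complementarity constraints (MPCC), it has been adapted to vanishing (MPVC), switching (MPSC), orthogonality type (MPOC), and cardinality constraints (CCOP), see e.g.\ \cite{kms,branda,ls-ccop}. Its limit points may admit feasible descent directions, and many schemes have been designed to do better. For MPCC, those in \cite{su,wtmp} again yield C-stationary limits. Those in \cite{kdb,ks13} yield Mordukhovich (M-) stationary limits, but their subproblems are degenerate, and the advantage is lost if these are solved inexactly \cite{ks15}. The recent scheme in \cite{ls-disj} works with nonsmooth subproblems instead.

L\"ammel and Shikhman \cite{ls-ccop} studied the Scholtes-type regularization of CCOP from the viewpoint of Morse theory. They showed that, generically, each T-stationary point of a regularized continuous reformulation is approximated by KKT points of the same index. Here, T-stationary points are those responsible for topological changes of the lower level sets. They suggested carrying this analysis over to other problem classes and other schemes, and did so for MPCC in \cite{ls-mpcc}. All these results concern one scheme at a time. T-stationarity itself has been defined class by class, and Shikhman \cite{shikhman} points to its general derivation as an open task, doubting that a nonsmooth calculus can provide it.

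We treat all classes and all smooth schemes at once. Consider
\[
\mathcal P:\quad \min_x\ f(x)\quad\mbox{s.\,t.}\quad F(x)\in Z,
\]
where $f:\R^n\to\R$ and $F:\R^n\to\R^m$ are continuously differentiable. Throughout, $Z\subset\R^m$ is a nonempty closed \emph{neighborhood retract}: there is a continuous map $r$ from an open neighborhood of $Z$ onto $Z$ which fixes $Z$ pointwise. Every closed locally contractible set has this property, in particular every closed semialgebraic set. We define a cone $\Nt_Z$ and prove two main results.
\begin{itemize}
\item Every element of $\Nt_Z$ is approximated by the normals of every regularization of $Z$ (Theorem \ref{thm:lower}).
\item There is a regularization of $Z$, given by one polynomial inequality with nonvanishing gradient, whose normals accumulate only at elements of $\Nt_Z$ (Theorem \ref{thm:upper}).
\end{itemize}
So there is a unique strongest convergence guarantee. For the classes above it is the one that the Scholtes-type regularization already has. We also obtain a formula for $\Nt_Z$ if $Z$ is a union of polyhedra (Theorem \ref{thm:formula}), a chain rule (Corollary \ref{cor:chain}), a description of the unions of polyhedra for which M-stationarity can be guaranteed (Theorem \ref{thm:dichotomy}), and a scheme-independent persistence of indices (Theorem \ref{thm:index}).

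Several ideas come from elsewhere. The cone $\Nt_Z$ is defined through the weak slope \cite{dm,is}, and Lemmas \ref{lem:glue} and \ref{lem:deform} are versions of the deformation results in \cite{cdm}. The cone is a homotopical relative of the microsupport \cite{kashiwara}. The closest precursor of Theorem \ref{thm:lower} is the stability of Vichery's homological subdifferential under uniform convergence of functions \cite[Proposition 4.4]{vichery}. The closest precursor of Theorem \ref{thm:upper} is due to Cornet and Czarnecki \cite{cc}, who approximate epi-Lipschitzian sets by smooth ones with limiting normals in Clarke's cone. The constraint sets of the five classes above are not epi-Lipschitzian, and Clarke's cone is too large already for MPCC. Our construction borrows the mapping torus from Mather \cite{mather} and the use of two alternating registers from Branicky \cite{branicky}.

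Section 2 develops the topological normal cone. Section 3 contains the results on regularizations.

We write $B(z,\delta)$ for the closed Euclidean ball, $DF$ for the Jacobian, and $\gph$ for the graph. The distance to the empty set is $+\infty$, and the empty set is not contractible. The tangent, Fr\'echet normal, and Mordukhovich normal cones are $T_Z$, $\widehat N_Z$, and $\Nl_Z$. Clarke's subdifferential is $\partial$. LICQ and MFCQ stand for the linear independence and Mangasarian-Fromovitz constraint qualifications. If the objective function on a set $X$ is clear, $X^a$ is its lower level set at level $a$. Homology has rational coefficients.

\section{Topological normal cone}

\begin{definition}[Topological normal cone]\label{def:cone}
Let $X\subset\R^m$ be closed and $\bar z\in X$. An \emph{ascent} for $\xi\in\R^m$ at $\bar z$ is a continuous map $\Theta:(X\cap B(\bar z,\delta))\times[0,\delta]\to X$, $\delta>0$, such that for some $\sigma>0$ and all $(z,\tau)$:
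\begin{equation}\label{eq:ascent}
\|\Theta(z,\tau)-z\|\le\tau,\qquad \langle\xi,\Theta(z,\tau)-z\rangle\ge\sigma\tau .
\end{equation}
The cone $\Nt_X(\bar z)$ consists of all $\xi$ which have no ascent at $\bar z$.
\end{definition}

Equivalently, the weak slope of $-\langle\xi,\cdot\rangle$ on $X$ vanishes at $\bar z$. By rescaling $\tau$, the first bound in (\ref{eq:ascent}) may be replaced by $L\tau$ with any $L>0$. An ascent for $\xi$ at $\bar z$ also serves for all nearby pairs, so $\gph\Nt_X$ is closed. A Fr\'echet normal has no ascent. Hence, $\Nl_X\subset\Nt_X$.

\begin{definition}[T-stationary point]
A feasible point $\bar x$ of $\mathcal P$ is \emph{T-stationary} if $\nabla f(\bar x)+DF(\bar x)^T\xi=0$ for some $\xi\in\Nt_Z(F(\bar x))$. It is \emph{M-stationary} if $\xi$ can be taken from $\Nl_Z(F(\bar x))$.
\end{definition}

The following three lemmas hold for any closed set $X$.

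\begin{lemma}[Gluing of ascents]\label{lem:glue}
Let $E\subset X\times\R^m$ be compact and disjoint from $\gph\Nt_X$. Then there are $\sigma,\tau_0>0$, a continuous $\chi:X\times\R^m\to[0,1]$ with $\chi=1$ on $E$, and a continuous $\psi:X\times\R^m\times[0,\tau_0]\to X$ with
\[
\|\psi(z,\xi,\tau)-z\|\le\tau\chi(z,\xi),\qquad
\langle\xi,\psi(z,\xi,\tau)-z\rangle\ge\sigma\tau\chi(z,\xi).
\]
\end{lemma}
\begin{proof}
Cover $E$ by finitely many sets $U_j=\{(z,\xi)\in X\times\R^m\mid\|z-z_j\|<\delta_j/2,\ \|\xi-\xi_j\|<\sigma_j/2\}$, $j=1,\dots,k$, where $\Theta_j$ is an ascent for $\xi_j$ at $z_j$ with constants $\delta_j,\sigma_j$. Take continuous $\chi_j\ge0$ with compact support in $U_j$, whose sum $\chi$ is at most one and equals one on $E$. Put $\tau_0=\min\delta_j/2$ and $\sigma=\min\sigma_j/2$. Starting from $z^0=z$, set $z^j=\Theta_j(z^{j-1},\tau\chi_j(z,\xi))$ if $(z,\xi)\in U_j$, and $z^j=z^{j-1}$ otherwise. This is well-defined since $\|z^{j-1}-z\|\le\tau_0$, and continuous since $\Theta_j(\cdot,0)$ is the identity. The $j$-th move has length at most $\tau\chi_j$ and increases $\langle\xi,\cdot\rangle$ by at least $\sigma\tau\chi_j$. Take $\psi=z^k$.
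\end{proof}

\begin{lemma}[Deformation]\label{lem:deform}
Let $f$ be continuously differentiable, $a<b$, and $X^b$ be compact. If $-\nabla f(z)\notin\Nt_X(z)$ for all $z\in X$ with $a\le f(z)\le b$, then the inclusion $X^a\subset X^b$ is a homotopy equivalence.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:glue} to the set of these pairs $(z,-\nabla f(z))$ and put $\Psi_\tau(z)=\psi(z,-\nabla f(z),\tau)$. Since $\nabla f$ is uniformly continuous near $X^b$, there is $\tau_1>0$ with $f(\Psi_\tau(z))\le f(z)-\frac{\sigma\tau}{2}\chi(z,-\nabla f(z))$ for $z\in X^b$ and $\tau\le\tau_1$. Thus, these maps $\Psi_\tau$ preserve $X^a$ and $X^b$, and some power of $\Psi_{\tau_1}$ maps $X^b$ into $X^a$. As $\Psi_0$ is the identity, this power is a homotopy inverse.
\end{proof}

\begin{lemma}[Approximate ascents]\label{lem:approx}
Let $\delta,L>0$. Suppose that for each $\varepsilon>0$ there is a continuous $\Theta:(X\cap B(\bar z,\delta))\times[0,\delta]\to X$ with
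\[
\Theta(z,0)=z,\qquad\|\Theta(z,\tau)-z\|\le L\tau+\varepsilon,\qquad\langle\xi,\Theta(z,\tau)-z\rangle\ge\tau-\varepsilon .
\]
Then $\xi\notin\Nt_X(\bar z)$.
\end{lemma}
\begin{proof}
Let $\tau_k=2^{-k}\delta/(2L+2)$, $k\ge0$, and let $\Theta_k$ correspond to $\varepsilon=\tau_k/16$. For $z\in X\cap B(\bar z,\delta/2)$ and $\tau=(1-\lambda)\tau_{k+1}+\lambda\tau_k$, $\lambda\in[0,1]$, put
\[
\Theta(z,\tau)=\Theta_k\big(\Theta_{k+1}(z,(1-\lambda)\tau_{k+1}),\lambda\tau_k\big).
\]
The definitions on adjacent intervals agree at their common endpoint. The two errors add up to at most $\tau/2$. Hence, $\|\Theta(z,\tau)-z\|\le(L+1)\tau$ and $\langle\xi,\Theta(z,\tau)-z\rangle\ge\tau/2$. In particular, $\Theta(z,0)=z$ is a continuous extension, and rescaling gives an ascent.
\end{proof}

For a finite union $Z$ of convex polyhedra we set
\[
A_Z(z,\xi)=\{d\in T_Z(z)\mid\langle\xi,d\rangle>0\}.
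\]
Here, $\xi\in\Nl_Z(\bar z)$ means that $A_Z(z,\xi)$ is empty for some $z$ in each neighborhood of $\bar z$. The topological normal cone is obtained by replacing ``empty'' with ``not contractible''. The set $A_Z$ plays the role of the half-link in stratified Morse theory \cite{gm}.

\begin{theorem}[Disjunctive constraints]\label{thm:formula}
Let $Z$ be a finite union of convex polyhedra. Then $\xi\in\Nt_Z(\bar z)$ if and only if every neighborhood of $\bar z$ contains a point $z\in Z$ for which $A_Z(z,\xi)$ is not contractible.
\end{theorem}
\begin{proof}
Near each of its points $z$, the set $Z$ coincides with $z+T_Z(z)$. So we may work with a cone $C$ at the origin.

{\bf Step 1.} Let $\Theta$ be an ascent for $\xi$ at $0\in C$. Move $d\in A_C(0,\xi)$ radially to $d'=\delta d/(1+\|d\|)$, then along $\Theta(d',\tau)$ to $\Theta(d',\delta)$, and then along $\Theta(\lambda d',\delta)$, $\lambda\in[0,1]$, to $\Theta(0,\delta)$. This contracts $A_C(0,\xi)$ within itself. Since $\gph\Nt_Z$ is closed, the ``if'' part follows.

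{\bf Step 2.} Let $A_C(z,\xi)$ be contractible for all $z\in C$ near the origin and, by homogeneity, for all $z\in C$. We construct an ascent at the origin by induction on $m$. For $m=0$ the hypothesis is never satisfied. For $0\ne z\in C$ we have $T_C(z)=\R z+C'$ with a cone $C'\subset z^\perp$. If $\langle\xi,z\rangle\neq0$, translation along $z$ or $-z$ is an ascent at $z$. Otherwise, $A_C(z+\lambda z',\xi)=\R z+A_{C'}(z',\xi)$ for $z'\in C'$ and small $\lambda>0$. The induction hypothesis applies to $C'$ and again gives an ascent at $z$.

Apply Lemma \ref{lem:glue} to the pairs $(u,\xi)$, where $u$ runs over the unit vectors of $C$. Write $q(u)=\psi(u,\xi,\tau_0)$ and $\ell(u)=\langle\xi,q(u)\rangle$, so that $\ell(u)\ge\langle\xi,u\rangle+\sigma\tau_0$.

{\bf Step 3.} We extend $q$ continuously to $C\cap B(0,1)$, with values in $C$, such that
\begin{equation}\label{eq:gain}
\langle\xi,q(z)\rangle>\langle\xi,z\rangle .
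\end{equation}
The slice $\{d\in C\mid\langle\xi,d\rangle=1\}$ is a deformation retract of $A_C(0,\xi)$. So there is a homotopy $\kappa$ in this slice with $\kappa(d,0)=d$ and $\kappa(d,1)=d_0$. Choose a continuous $\beta(u)\in[0,1]$ which is $0$ if $\ell(u)\le\sigma\tau_0/2$, and $1$ if $\ell(u)\ge\sigma\tau_0$. Put
\[
q(\rho u)=\begin{cases}
\max\{\beta(u),2\rho-1\}\,q(u),& 1/2\le\rho\le1,\\
\beta(u)\ell(u)\,\kappa\big(q(u)/\ell(u),2-4\rho\big),&1/4\le\rho\le1/2,\\
\big(4\rho\beta(u)\ell(u)+1-4\rho\big)\,d_0,&0\le\rho\le1/4,
\end{cases}
\]
where the middle line is zero if $\beta(u)=0$. This map is continuous. If $\langle\xi,u\rangle\ge0$, then $\beta(u)=1$ and (\ref{eq:gain}) is immediate, as it is for $\rho=0$. If $\langle\xi,u\rangle<0$ and $\rho>0$, then $\langle\xi,q(\rho u)\rangle\ge0$, except in the first line with $\ell(u)<0$. There it equals $(2\rho-1)\ell(u)\ge\rho\ell(u)>\rho\langle\xi,u\rangle$.

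Finally, set $\Theta(0,0)=0$ and, for $(z,\tau)\ne(0,0)$,
\[
\Theta(z,\tau)=\begin{cases}\|z\|\,\psi(z/\|z\|,\xi,\tau/\|z\|),&\tau\le\tau_0\|z\|,\\ (\tau/\tau_0)\,q(\tau_0z/\tau),&\tau\ge\tau_0\|z\|.\end{cases}
\]
By Lemma \ref{lem:glue}, (\ref{eq:gain}), and compactness of $C\cap B(0,1)$, this is an ascent after rescaling $\tau$.
\end{proof}

\begin{example}[Standard classes]\label{ex:classes}
In the plane, $A_Z(z,\xi)$ is a disjoint union of sectors and rays, and it is contractible exactly if it has one component. Counting components gives:
\[
\begin{array}{lll}
& Z&\Nt_Z(0)\\ \hline
\mbox{MPCC}\quad& z_1\ge0,\ z_2\ge0,\ z_1z_2=0\quad&\xi_1\xi_2\ge0\\
\mbox{MPVC}& z_1\ge0,\ z_1z_2\le0&\xi_2\ge0,\ \xi_1\xi_2\ge0\\
\mbox{MPOC}& z_2\ge0,\ z_1z_2=0&\xi_1=0\mbox{ or }\xi_2\ge0\\
\mbox{MPSC}& z_1z_2=0&\xi\in\R^2
\end{array}
\]
With the multipliers $-\xi$, these are the T-stationarity conditions listed in \cite[Definition 4]{shikhman}. For MPCC this is C-stationarity.

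For $Z=\{z\in\R^n\mid\|z\|_0\le s\}$, where $\|z\|_0$ counts nonzero entries and $s<n$, we have
\[
\Nt_Z(z)=\{\xi\mid\xi_i=0\mbox{ whenever }z_i\ne0\}.
\]
Indeed, translations show ``$\subset$''. Let $k=\|z\|_0$, and let $\xi$ vanish exactly on the support of $z$. Shrinking all $d_i$ with $\xi_id_i\le0$ to zero and normalizing deforms $A_Z(z,\xi)$ onto the $(s-k-1)$-skeleton of a simplex with $n-k$ vertices. Its reduced homology has rank $\binom{n-k-1}{s-k}>0$, and closedness gives ``$\supset$''. The resulting condition is called M-stationarity in \cite{burdakov}, although for $k<s$ this cone is larger than $\Nl_Z(z)$.

For products of these sets and of factors $\{0\}$ and $[0,\infty)$, the cone $\Nt$ is the product of the cones. Here ``$\subset$'' holds since an ascent in one factor is an ascent in the product. For ``$\supset$'', let $T_i$ and $A_i$ belong to two factors, and $A$ to their product. The open subsets $A\cap(A_1\times T_2)$ and $A\cap(T_1\times A_2)$ cover $A$, deform onto $A_1\times\{0\}$ and $\{0\}\times A_2$, and intersect in $A_1\times A_2$. By the Mayer-Vietoris and K\"unneth theorems,
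\[
H_*(T_1\times T_2,A)\cong H_*(T_1,A_1)\otimes H_*(T_2,A_2).
\]
For each factor, the pairs $(z,\xi)$ with nonzero relative homology are dense in the graph of $\Nt$. The claim follows by closedness.\qed
\end{example}

\section{Optimal regularizations}

A regularization of $\mathcal P$ is a family of nonlinear programs
\[
\mathcal P(t):\quad\min_{x,y}\ f(x)+c_t(F(x),y)\quad\mbox{s.\,t.}\quad(F(x),y)\in M_t,
\]
where $t\in(0,1)$ and
\[
M_t=\{w=(z,y)\in\R^m\times\R^{\ell_t}\mid h_t(w)=0,\ g_t(w)\le0\}.
\]
The function $c_t$ and the vector functions $h_t,g_t$ are continuously differentiable. The numbers of constraints and of auxiliary variables $y$ are arbitrary and may depend on $t$. We write $\pr(z,y)=z$.

\begin{definition}[Regularization]\label{def:reg}
The family $(c_t,h_t,g_t)$ is a \emph{regularization} of $Z$ if

R1: $c_t\ge0$ on $M_t$, and $M_t\cap\pr^{-1}(B)$ is compact for each compact $B\subset\R^m$,

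R2: whenever $t_k\to0$, $w_k\in M_{t_k}$, $c_{t_k}(w_k)$ is bounded, and $\pr(w_k)\to z$, we have $z\in Z$,

R3: for each compact $K\subset Z$ there are continuous maps $\iota_t:K\to M_t$, defined for small $t$, such that $\pr(\iota_t(z))\to z$ and $c_t(\iota_t(z))\to0$ uniformly on $K$ as $t\to0$.

\noindent It is \emph{qualified} if, moreover, MFCQ holds at all points of each $M_t$, and $\sup_{M_t}c_t\to0$.
\end{definition}

Condition R3 holds trivially if $Z\times\{0\}\subset M_t$ and $c_t$ vanishes there. So Definition \ref{def:reg} covers relaxations and smooth exterior penalties. It also covers smoothings such as $z_1z_2=t$, $z\ge0$. The Scholtes-type regularization of the cardinality constraint \cite{branda},
\begin{equation}\label{eq:ccop}
-t\le z_iy_i\le t,\quad0\le y_i\le1,\quad i=1,\dots,n,\qquad\sum_{i=1}^ny_i\ge n-s,
\end{equation}
satisfies R3 with $y_i=t/\max\{t,|z_i|\}$. The variant in \cite{ls-ccop} is a relaxation of an MPOC. What R3 rules out is cutting $Z$ into separate branches, as enumeration does.

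Let $\mathcal N_t$ be the set of pairs $(z,\xi)$ for which there are $w=(z,y)\in M_t$ and multipliers $\lambda,\mu$ with
\begin{equation}\label{eq:normal}
\begin{pmatrix}\xi\\0\end{pmatrix}=\nabla c_t(w)+Dh_t(w)^T\lambda+Dg_t(w)^T\mu,\qquad\mu\ge0,\qquad\mu_q=0\mbox{ if }g_{t,q}(w)<0 .
\end{equation}
Then $x$ is part of a KKT point of $\mathcal P(t)$ if and only if $\nabla f(x)+DF(x)^T\xi=0$ for some $(F(x),\xi)\in\mathcal N_t$. To cover degenerate schemes, let $\mathcal A_t\supset\mathcal N_t$ be the set of $(z,\xi)$ for which (\ref{eq:normal}) can be met with arbitrary accuracy. This means that there are points $w^i\to(z,y)\in M_t$ and multipliers $\lambda^i,\mu^i$ satisfying the last two conditions at $w^i$, such that the right-hand side of the equation tends to $(\xi,0)$. If MFCQ holds on $M_t$, these multipliers are bounded, and $\mathcal A_t=\mathcal N_t$.

\begin{theorem}[Topological normals are unavoidable]\label{thm:lower}
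For every regularization of $Z$ and every $(\bar z,\bar\xi)\in\gph\Nt_Z$ we have $\dist((\bar z,\bar\xi),\mathcal A_t)\to0$ as $t\to0$.
\end{theorem}
\begin{proof}
Otherwise, there is $\gamma\in(0,1]$ such that
\begin{equation}\label{eq:miss}
\mathcal A_t\cap\big(B(\bar z,\gamma)\times B(\bar\xi,\gamma)\big)=\emptyset
\end{equation}
for arbitrarily small $t$. We verify the hypothesis of Lemma \ref{lem:approx} with $L=2/\gamma$ and $\delta=\gamma^2/8$. Put $K=Z\cap B(\bar z,\gamma/2)$ and $\kappa=\|\bar\xi\|+1$, and let $0<\varepsilon<\gamma/8$.

{\bf Step 1.} By R2 and R3, we can fix $t$ satisfying (\ref{eq:miss}) with two further properties. First, $\|\pr(\iota_t(z))-z\|\le\varepsilon$ and $c_t(\iota_t(z))\le\varepsilon$ on $K$. Second, $\dist(z,Z)<\varepsilon$ for all $(z,y)\in M_t$ with $z\in B(\bar z,\gamma)$ and $c_t(z,y)\le\kappa$. By R1, some closed ball $Y$ contains in its interior the $y$-parts of all points of $M_t$ over $B(\bar z,\gamma)$. For $\varrho>0$ define
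\[
c^\varrho=c_t+\varrho\|h_t\|^2+\varrho\|\max\{g_t,0\}\|^2,\qquad
\Omega=\{w\in B(\bar z,\gamma)\times Y\mid c^\varrho(w)\le\kappa\}.
\]
As $\varrho\to\infty$, the compact sets $\Omega$ decrease to a subset of $M_t\cap\{c_t\le\kappa\}$. Hence, we can fix $\varrho$ so large that all $w=(z,y)\in\Omega$ satisfy
\[
y\in\operatorname{int}Y,\qquad\dist(z,Z)<\varepsilon,\qquad c^\varrho(w)>-\varepsilon,\qquad\nabla c^\varrho(w)\notin B(\bar\xi,\gamma)\times\{0\}.
\]
Indeed, if the last property failed for arbitrarily large $\varrho$, a convergent subsequence with $\lambda=2\varrho h_t$ and $\mu=2\varrho\max\{g_t,0\}$ would contradict (\ref{eq:miss}).

{\bf Step 2.} Let $\Phi(w)=\langle\bar\xi,z\rangle-c^\varrho(w)$. At each point of $\Omega$ we have $\nabla_y\Phi\ne0$ or $\|\nabla_z\Phi\|>\gamma$. In both cases there is a direction $d$ with $\langle\nabla\Phi,d\rangle>1$ and $\|\pr(d)\|\le L$. A partition of unity yields a smooth vector field $V$ with compact support such that $\langle\nabla\Phi,V\rangle\ge1$ and $\|\pr(V)\|\le L$ on $\Omega$.

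For $z\in K$, let $w(\tau)$ be its trajectory from $\iota_t(z)\in\operatorname{int}\Omega$, and put $v(\tau)=\pr(w(\tau))-\pr(w(0))$. As long as $\tau\le\delta$ and the trajectory is in $\Omega$, we have
\[
\|v(\tau)\|\le L\tau\le\gamma/4,\qquad\langle\bar\xi,v(\tau)\rangle\ge\tau+c^\varrho(w(\tau))-c^\varrho(w(0)).
\]
These inequalities give $\|\pr(w(\tau))-\bar z\|<\gamma$ and $c^\varrho(w(\tau))\le\varepsilon+\|\bar\xi\|/4<\kappa$. So the trajectory stays in $\operatorname{int}\Omega$ for all $\tau\le\delta$, and $\langle\bar\xi,v(\tau)\rangle\ge\tau-2\varepsilon$.

{\bf Step 3.} The point $z+v(\tau)$ lies in $B(\bar z,\gamma)$ and within $2\varepsilon$ of $Z$. For small $\varepsilon$, the retraction $r$ is defined at all such points, and it moves them by an amount which tends to zero uniformly as $\varepsilon\to0$. Thus, the maps $\Theta(z,\tau)=r(z+v(\tau))$ satisfy the hypothesis of Lemma \ref{lem:approx}. This contradicts $\bar\xi\in\Nt_Z(\bar z)$.
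\end{proof}

\begin{definition}[Optimal regularization]
A regularization is \emph{optimal} if every limit of points $(z_k,\xi_k)\in\mathcal A_{t_k}$ with $t_k\to0$ belongs to $\gph\Nt_Z$.
\end{definition}

We now show that optimal regularizations always exist. The obstacle is that ascents are merely continuous, need not be flows, and differ for different $\xi$. A single smooth set has to accommodate all of them.

\begin{theorem}[Existence of an optimal regularization]\label{thm:upper}
Let $\Lambda=\{(z,\xi)\in\gph\Nt_Z\mid\|\xi\|=1\}$. For each $t\in(0,1)$ there is a polynomial $G_t$ on $\R^m\times\R^{4m+2}$ such that:

a) $M_t=\{G_t\le0\}$ is compact, and $\nabla G_t\neq0$ wherever $G_t=0$,

b) $(Z\cap B(0,1/t))\times\{0\}\subset M_t$, and $\dist(z,Z)<t$ for all $(z,y)\in M_t$,

c) if $G_t=0$ and $\nabla_yG_t=0$ at $(z,y)$ with $\|z\|\le1/t$, then $\dist\big((z,\nabla_zG_t/\|\nabla_zG_t\|),\Lambda\big)<t$.

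\noindent In particular, $c_t=0$ and $g_t=G_t$ define a qualified optimal regularization of $Z$.
\end{theorem}

The idea is as follows. The auxiliary variables store a point $a$ near $Z$, an earlier position $b$ of $z$, and a clock. During one unit of time, the set of admissible $z$ grows from a tiny ball around $b$ to a ball of radius about $R$ around a point $\phi(a,b)$ near $Z$. If $\|b-\phi(a,b)\|<R$, it grows in every direction, which excludes KKT points. Meanwhile, the new data are copied into a second register. Then the two registers exchange their roles.

\begin{proof}
Put $R=t/20$ and $K=Z\cap B(0,1+1/t)$. If $K$ is empty, take $G_t=1$. Otherwise, let
\[
P=\{p=(a,b)\in\R^m\times\R^m\mid a\in K,\ \|b-a\|\le R\}.
\]

{\bf Step 1.} We construct the map $\phi$. Apply Lemma \ref{lem:glue} to $X=Z$ and
\[
E=\{(a,v)\mid a\in K,\ \|v\|=1,\ \dist((a,v),\Lambda)\ge R\}.
\]
Let $\tau=\min\{\tau_0,\sigma R\}$. For $p=(a,b)\in P$ put $v=(b-a)/R$ and $\phi_0(p)=\psi(a,v,\tau)\in Z$. Then
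\begin{equation}\label{eq:closer}
\begin{aligned}
\|b-\phi_0(p)\|^2&=\|b-a\|^2-2R\langle v,\phi_0(p)-a\rangle+\|\phi_0(p)-a\|^2\\
&\le\|b-a\|^2-R\sigma\tau\chi(a,v).
\end{aligned}
\end{equation}
Suppose that $\langle e,b-\phi_0(p)\rangle\ge R$ for a unit vector $e$. By (\ref{eq:closer}), $\|v\|=1$ and $\chi(a,v)=0$. Hence, $\phi_0(p)=a$, $e=v$, and $(a,e)\notin E$, i.e.\ $\dist((a,e),\Lambda)<R$.

By Tietze's theorem and composition with $r$, extend $\phi_0$ to a continuous map from a neighborhood of $P$ into $Z$. For small $\eta\in(0,R/2]$, let $P_\eta=\{p\mid\dist(p,P)\le18\eta\}$ and choose a smooth $\phi:\R^{2m}\to\R^m$ with $\|\phi-\phi_0\|\le\eta$ on $P_\eta$. Fix $\eta$ so small that for all $p=(a,b)\in P_\eta$ we have $\|b-a\|\le2R$, $\|b-\phi(p)\|\le2R$, and
\begin{equation}\label{eq:star}
\|e\|=1,\quad\langle e,b-\phi(p)\rangle\ge R\qquad\Longrightarrow\qquad\dist((a,e),\Lambda)<R .
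\end{equation}
This is possible, since violations of (\ref{eq:star}) for $\eta\to0$ would accumulate at a violation for $\phi_0$ on $P$.

{\bf Step 2.} We describe one unit of time. For $z\in\R^m$, $p=(a,b)$, $p'=(a',b')$, and $u\in\R$ define
\[
\begin{aligned}
\Gamma_1(z,p,p',u)&=\|z-(1-u)b-u\phi(p)\|-uR-2\eta,\\
\Gamma_2(z,p,p',u)&=\dist(p,P)-6\eta(1+u),\\
\Gamma_3(z,p,p',u)&=\|p'-(\phi(p),z)\|-\eta-(1-u).
\end{aligned}
\]
If $u\in[0,2]$ and $\Gamma_1,\Gamma_2\le0$, then $p\in P_\eta$ and
\begin{equation}\label{eq:near}
\|z-\phi(p)\|\le5R,\qquad\|z-b\|\le7R,\qquad\|z-a\|\le9R,\qquad\dist(z,Z)\le6R .
\end{equation}
We claim that there is $\delta\in(0,\eta)$ such that for $\|z\|\le1/t$ and $u\in[1,1+\delta]$:
\begin{equation}\label{eq:handover}
\Gamma_i(z,p,p',u)\le0,\ i=1,2,3\qquad\Longrightarrow\qquad\Gamma_i(z,p',p,u-1)<0,\ i=1,2,3 .
\end{equation}
By compactness, it suffices to check $u=1$. In this case the hypothesis gives
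\[
\|z-\phi(p)\|\le R+2\eta,\qquad\|a'-\phi(p)\|\le\eta,\qquad\|b'-z\|\le\eta .
\]
The last inequality settles $i=1$. Next, $a^*=\phi_0(p)\in Z$ satisfies $\|z-a^*\|\le R+3\eta<1$. Thus, $a^*\in K$, and there is $b^*$ with $(a^*,b^*)\in P$ and $\|z-b^*\|\le3\eta$. Hence,
\[
\dist(p',P)\le\|p'-(\phi(p),z)\|+\|\phi(p)-a^*\|+\|z-b^*\|\le5\eta,
\]
which settles $i=2$ and shows $p'\in P_\eta$. Finally, (\ref{eq:near}) gives
\[
\|p-(\phi(p'),z)\|\le\|a-z\|+\|z-b'\|+\|b'-\phi(p')\|+\|b-z\|\le18R+\eta<1,
\]
which settles $i=3$.

{\bf Step 3.} We join the time units. Let $\Gamma=\max\{\Gamma_1,\Gamma_2,\Gamma_3,-u,u-1-\delta\}$. For $p_0,p_1\in\R^{2m}$ and $\theta\in\R$ put
\[
\gamma(z,p_0,p_1,\theta)=\min_{j\in\mathbb Z}\gamma_j,\qquad\gamma_j=\Gamma(z,p_{j\bmod2},p_{(j+1)\bmod2},\theta-j).
\]
The minimum is locally finite. So $\gamma$ is locally Lipschitz and $2$-periodic in $\theta$. Moreover, $\gamma\ge-18\eta>-1/2$. On $\{\gamma\le0\}$ the variables $z,p_0,p_1$ are bounded, and $\dist(z,Z)\le6R<t$. For $z\in K$ we have $\phi_0(z,z)=z$ by (\ref{eq:closer}), and inspection of $\gamma_0$ gives
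\begin{equation}\label{eq:section}
\gamma\big(z,(z,z),(z,z),1/2\big)<0 .
\end{equation}
We claim that at each zero of $\gamma$ with $\|z\|\le1/t$:
\begin{equation}\label{eq:key}
(\xi,0,0,0)\in\partial\gamma\qquad\Longrightarrow\qquad\xi\ne0\quad\mbox{and}\quad\dist((z,\xi/\|\xi\|),\Lambda)<t .
\end{equation}
Let $j$ be the smallest index with $\gamma_j=0$, and let $(z,p,p',u)$ be the arguments of $\Gamma$ in $\gamma_j$. Then $0\le u\le1+\delta$. If $u>1$, (\ref{eq:handover}) would give $\gamma_{j+1}<0$. So $u\le1$. All other $\gamma_k$ are positive, except for $\gamma_{j+1}$ if $u=1$. In that case $\gamma_{j+1}$ locally equals $j+1-\theta$, again by (\ref{eq:handover}). By the rule for maxima and minima \cite[Proposition 2.3.12]{clarke}, $(\xi,0,0,0)$ is a convex combination of $(0,0,0,-1)$ and of subgradients of those among $\Gamma_1,\Gamma_2,\Gamma_3$ which vanish at $(z,p,p',u)$.

If $\Gamma_3=0$, the norm in $\Gamma_3$ is positive, so its gradient with respect to $p'$ is nonzero. No other term involves $p'$. Hence, $\Gamma_3$ has weight zero. The subgradients of $\Gamma_2$ and the vector $(0,0,0,-1)$ have zero $z$-part and negative $\theta$-part. If $\Gamma_1=0$, it is smooth near the point, its gradient with respect to $z$ is a unit vector $e$, and its derivative with respect to $\theta$ is $\langle e,b-\phi(p)\rangle-R$. The $\theta$-part of the combination vanishes. Therefore, $\Gamma_1$ has a positive weight and $\langle e,b-\phi(p)\rangle\ge R$. So $\xi$ is a positive multiple of $e$. By (\ref{eq:star}) and (\ref{eq:near}), $\dist((z,e),\Lambda)<10R<t$. This proves (\ref{eq:key}).

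{\bf Step 4.} We pass to Euclidean coordinates. For $y=(y_0,y_1,y_2)\in\R^{2m}\times\R^{2m}\times\R^2$ with $\omega=(0,1)+y_2\ne0$, write $\omega=\|\omega\|(\cos\pi\theta,\sin\pi\theta)$ and set
\[
\widehat G(z,y)=\gamma\big(z,(z,z)+y_0,(z,z)+y_1,\theta\big)+(\|\omega\|-1)^2 .
\]
Since $\gamma>-1/2$, the set $\{\widehat G\le0\}$ is a compact subset of $\{\omega\neq0\}$. By (\ref{eq:section}), $\widehat G<0$ on $K\times\{0\}$. The local change of coordinates to $(z,p_0,p_1,\theta,\|\omega\|)$ preserves $z$ and, hence, covectors of the form $(\xi,0)$. If such a covector lies in $\partial\widehat G$, then $\|\omega\|=1$. Thus, (\ref{eq:key}) carries over to the zeros of $\widehat G$.

Take a compact neighborhood of $\{\widehat G\le0\}$ in $\{\omega\neq0\}$. Truncate $\widehat G$ from above at a positive constant smaller than its values on the boundary of this neighborhood, and extend it by this constant. Now $\widehat G$ is Lipschitz on the whole space, unchanged near $\{\widehat G\le0\}$, and a positive constant outside some ball $B(0,\rho)$.

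{\bf Step 5.} We pass to a polynomial. Mollify $\widehat G$ with radius $1/k$, and approximate the result up to $1/k$ in $C^1(B(0,3\rho))$ by a polynomial. Add $(\|w\|/(2\rho))^{2N}$, where $N$ is so large that this term has $C^1(B(0,\rho))$-norm at most $1/k$ and the sum exceeds one outside $B(0,3\rho)$. By Sard's theorem, we can then subtract a regular value from $(0,1/k)$.

For large $k$, the resulting polynomial $G^k$ is positive outside $B(0,\rho)$, and $G^k\to\widehat G$ uniformly on $B(0,\rho)$. So a) and b) hold for large $k$. The gradients $\nabla G^k$ are uniformly bounded on $B(0,\rho)$. If $w_k\to w$ in this ball, all accumulation points of $\nabla G^k(w_k)$ lie in $\partial\widehat G(w)$, since $\partial\widehat G$ is convex-valued and upper semicontinuous. Violations of c) for infinitely many $k$ would therefore contradict (\ref{eq:key}). Take $G_t=G^k$ with $k$ large.

Properties a) and b) give R1--R3 and LICQ. If $(z,\xi)\in\mathcal N_t$ with $\xi\ne0$, then $\xi$ is a positive multiple of $\nabla_zG_t$ at a point where $G_t=0$ and $\nabla_yG_t=0$. Optimality follows from c), from b), and from $0\in\Nt_Z(z)$ for $z\in Z$.
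\end{proof}

Let us restate both theorems for $\mathcal P$. Call $\bar x$ a \emph{limit point} of a regularization if it is a limit of KKT points computed with vanishing tolerances, i.e.\ there are $t_k\to0$, $x_k\to\bar x$, and $(z_k,\xi_k)\in\mathcal A_{t_k}$ with
\[
z_k-F(x_k)\to0,\qquad\nabla f(x_k)+DF(x_k)^T\xi_k\to0 .
\]
We use the constraint qualification
\begin{equation}\label{eq:cq}
\xi\in\Nt_Z(F(\bar x)),\quad DF(\bar x)^T\xi=0\qquad\Longrightarrow\qquad\xi=0 .
\end{equation}
For the classes of Example \ref{ex:classes} it follows from the tailored versions of LICQ.

\begin{corollary}[Best convergence guarantee]\label{cor:limit}
Every T-stationary point of $\mathcal P$ is a limit point of every regularization. For the regularization of Theorem \ref{thm:upper}, every limit point is feasible, and it is T-stationary if (\ref{eq:cq}) holds there.
\end{corollary}
\begin{proof}
The first claim is Theorem \ref{thm:lower} with $x_k=\bar x$. Feasibility follows from Theorem \ref{thm:upper}b). The sets $\mathcal N_t$ are conic in $\xi$. If $\xi_k$ were unbounded, an accumulation point of $\xi_k/\|\xi_k\|$ would violate (\ref{eq:cq}). So $\xi_k$ has an accumulation point, and this is the required multiplier.
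\end{proof}

Together, the two theorems also provide a calculus for T-stationarity, cf.\ the question in \cite{shikhman}.

\begin{corollary}[Chain rule]\label{cor:chain}
Let $X=F^{-1}(Z)$ be a neighborhood retract, and let (\ref{eq:cq}) hold at $\bar x\in X$. Then $\Nt_X(\bar x)\subset DF(\bar x)^T\Nt_Z(F(\bar x))$.
\end{corollary}
\begin{proof}
Regularize $X$ by using the auxiliary variables $(z,y)$, the constraint $G_t(z,y)\le0$, and the penalty $\|F(x)-z\|^2/(2t)$. Conditions R1--R3 and MFCQ hold, with $\iota_t(x)=(x,F(x),0)$. Each normal pair has the form $(x,DF(x)^T\xi)$, where $\xi=(F(x)-z)/t$ and $(z,\xi)\in\mathcal N_t$.

Let $\zeta\in\Nt_X(\bar x)$. By Theorem \ref{thm:lower}, $(\bar x,\zeta)$ is a limit of such pairs. Its proof uses (\ref{eq:miss}) only for points with $c_t\le\kappa$, so the pairs can be chosen with bounded penalty values. Then $F(x)-z\to0$ along them. Hence, $\bar x$ is a limit point for $f=-\langle\zeta,\cdot\rangle$, and Corollary \ref{cor:limit} applies.
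\end{proof}

\begin{example}[Optimality of the Scholtes-type regularization]\label{ex:scholtes}
For the planar sets of Example \ref{ex:classes}, replace $z_1z_2\le0$ by $z_1z_2\le t$, and $z_1z_2=0$ by $-t\le z_1z_2\le t$. LICQ holds. The normals are generated by the sign constraints or, where $z_1z_2=\pm t$, by $\pm(z_2,z_1)$. They all belong to the cone $\Nt_Z(0)$ from the table, and away from the origin they accumulate at ordinary normals. So these regularizations are optimal.

Consider (\ref{eq:ccop}) with $1\le s<n$. MFCQ holds: move $y$ towards an interior point of its polytope and shrink $z$ sufficiently fast. Let $\mu_0$ be the multiplier of the summation constraint. Eliminating the other multipliers from (\ref{eq:normal}) gives
\[
|\xi_i|z_i^2\le t\mu_0\quad\mbox{for all }i,\qquad\mbox{with equality if }0<y_i<1 .
\]
If $\mu_0>0$, (\ref{eq:normal}) also forces $y_i>0$ for all $i$ and $\sum_i(1-y_i)=s$. Then equality holds for at least $s+1$ indices. If $(z,\xi)\to(\bar z,\bar\xi)$ as $t\to0$, one of them lies outside the support of $\bar z$. Hence, $t\mu_0\to0$, and $\bar\xi$ vanishes on this support. So (\ref{eq:ccop}) is optimal. By the product formula, the same holds for any combination of these constraints with equalities and inequalities.\qed
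\end{example}

For a general constraint set, one cannot do without auxiliary variables.

\begin{example}[Necessity of auxiliary variables]
Take a polygonal trefoil knot in the boundary of $[-1,1]^4$ whose part in $\{z_4\le0\}$ is the arc $\{z_2=z_3=0,\ z_4\le0\}$. Let $Z\subset\R^4$ be the cone over the knot, and $\xi=(0,0,0,1)$. The set $A_Z(0,\xi)$ is homeomorphic to the product of an open arc and a half-line. For $z\ne0$, either $T_Z(z)$ is invariant under translations along a line on which $\langle\xi,\cdot\rangle$ is not constant, or $A_Z(z,\xi)$ is an open half-plane. All these sets are contractible. By Theorem \ref{thm:formula}, $\xi\notin\Nt_Z(0)$.

Consider any qualified regularization by inequalities with $c_t=0$ and $Z\cap B(0,1)\subset M_t\subset\R^4$. We show that $\dist((0,\xi),\mathcal N_t)\to0$, so that it is not optimal. Otherwise, $\mathcal N_t$ misses $B(0,\gamma)\times B(\xi,\gamma)$ for some $\gamma\in(0,1)$ and arbitrarily small $t$. Separation, MFCQ, and a partition of unity then give a smooth vector field $V$ on $B(0,\gamma)$ with $\|V\|\le1$ and $V_4\ge\gamma$, along which all active constraints strictly decrease at points of $M_t$. Within this ball, its backward flow preserves the complement of $M_t$.

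The trefoil group is not abelian. So $B(0,\gamma^2/4)\setminus Z$ contains a loop which is null-homologous, but not null-homotopic, in $\R^4\setminus Z$. By R2, it avoids $M_t$ for small $t$. Flowing backward for time $\gamma/2$ moves it, outside of $Z$, into $\{z_4<0\}\setminus Z$. This set deforms onto a meridian, which generates the first integral homology group $\mathbb Z$ of $\R^4\setminus Z$. Hence, the loop is null-homotopic, a contradiction.\qed
\end{example}

For a fixed objective function, Corollary \ref{cor:limit} allows small tolerances. The last two theorems concern exact KKT points. From now on $F$ is the identity, $f$ has compact lower level sets in $\R^m$, and the regularization is qualified. The lower level sets $M_t^a$ refer to $f_t=f\circ\pr+c_t$. They are compact by R1. We need two observations.

First, Lemma \ref{lem:deform} applies to $M_t$ on each interval of levels without KKT points. Indeed, at a point which is not a KKT point, MFCQ gives a direction tangent to $\{h_t=0\}$ along which $f_t$ and all active inequalities strictly decrease. Translation along it in a $C^1$-chart of $\{h_t=0\}$ is an ascent for $-\nabla f_t$.

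Second, for given $a\in\R$ and $\varepsilon>0$, R2 and R3 yield for all small $t$:
\begin{equation}\label{eq:interleave}
f_t\circ\iota_t\le f+\varepsilon\quad\mbox{on }Z^a,\qquad f\circ r\circ\pr\le f_t+\varepsilon\quad\mbox{on }M_t^a .
\end{equation}

\begin{theorem}[When M-stationarity can be guaranteed]\label{thm:dichotomy}
Let $Z$ be a finite union of convex polyhedra $Z_i$.

a) If each connected component of $Z$ is convex, then $\Nt_Z=\Nl_Z$.

b) Otherwise, there is $b\in\R^m$ such that $f(z)=\|z-b\|^2$ has the following property. Every qualified regularization has, for all small $t$, an exact KKT point $(z_t,y_t)$, such that $z_t$ is bounded and none of its accumulation points for $t\to0$ is M-stationary.
\end{theorem}
\begin{proof}
a) The sets $A_Z(z,\xi)$ are convex, so they are contractible unless empty. Apply Theorem \ref{thm:formula}.

b) {\bf Step 1.} The hyperplanes defining the $Z_i$ divide $Z$ into finitely many relatively open cells $S$. Along each cell, $\widehat N_Z$ is constant and contained in the orthogonal space $S^\perp$. Call $b$ generic if it lies in none of the sets $(\operatorname{cl}S\setminus S)+S^\perp$, and has different distances to different affine hulls of cells. Almost every $b$ is generic.

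Let $b$ be generic and $z$ be M-stationary. Then $b-z$ is a Fr\'echet normal along some cell $S$ with $z\in\operatorname{cl}S$. Genericity forces $z\in S$. Hence, $z$ is the projection of $b$ onto the affine hull of $S$ and onto each $Z_i$ containing $z$. In particular, $z$ is a local minimizer.

{\bf Step 2.} By the Bunt-Motzkin theorem, some point has two nearest points in a nonconvex component of $Z$. All local minimizers of a squared distance on $Z$ are strict, so two local minimizers survive small perturbations of this point. Fix a generic $b$ with distinct local minimizers $z_1,z_2$ in one component.

Let $\alpha$ be the least level such that $z_1$ and $z_2$ are joined by a path in $Z^\alpha$. It exists because the path components of $Z^a$ are determined by which of the compact convex sets $Z_i\cap Z_j\cap Z^a$ are nonempty. By strictness, $\alpha>f(z_1),f(z_2)$.

Let $Q$ be the path component of $z_1$ in $Z\cap\{f<\alpha\}$, and let $I=\{i\mid Z_i\cap Q\neq\emptyset\}$. By convexity, $Z_i\cap\{f<\alpha\}\subset Q$ for $i\in I$. So $z_2$ lies in none of these $Z_i$. A path from $z_1$ to $z_2$ in $Z^\alpha$ therefore contains a point $z^*\in Z_i\cap Z_j$ with $i\in I$ and $j\notin I$. Since $j\notin I$, we have $f\ge\alpha$ on $Z_i\cap Z_j$. Hence, $f(z^*)=\alpha$, and $z^*$ is the projection of $b$ onto the affine hull of its cell. It is not a local minimizer, because $Z_i$ contains points with smaller values. By Step 1, an M-stationary point of value $\alpha$ would be a local minimizer and would coincide with $z^*$. So there is none.

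{\bf Step 3.} Let $\varepsilon>0$ be small, and then let $t$ be small. By (\ref{eq:interleave}), the points $\iota_t(z_1)$ and $\iota_t(z_2)$ lie in $M_t^{\alpha-2\varepsilon}$ and are joined in $M_t^{\alpha+\varepsilon}$. They are not joined in $M_t^{\alpha-2\varepsilon}$. Indeed, $r\circ\pr$ would map such a path into $Z^{\alpha-\varepsilon}$, where its endpoints can be connected to $z_1$ and $z_2$ by short segments. By Lemma \ref{lem:deform}, there is a KKT point with value in $[\alpha-2\varepsilon,\alpha+\varepsilon]$. Since $\varepsilon$ is arbitrary, we can choose KKT points whose values tend to $\alpha$. Their $z$-parts are bounded, and all accumulation points lie in $Z$ and have value $\alpha$. By Step 2, these are not M-stationary.
\end{proof}

Thus, the failure of MFCQ in \cite{kdb,ks13} is forced by the M-stationarity guarantee of these schemes. Likewise, by Theorem \ref{thm:lower}, the loss of this guarantee under inexact solution, found for particular schemes in \cite{ks15}, occurs for all schemes.

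We conclude with indices. Recall that a KKT point is nondegenerate if LICQ and strict complementarity hold and the Hessian of the Lagrange function is nonsingular on the tangent space. Its quadratic index is the number of negative eigenvalues there.

\begin{theorem}[Persistence of indices]\label{thm:index}
Let $\alpha$ be the only value of T-stationary points in $[\alpha-\delta,\alpha+\delta]$, and put $\beta_j=\dim H_j(Z^{\alpha+\delta},Z^{\alpha-\delta})$. Given a qualified regularization, let $\mathcal K_t$ be the set of KKT points of $\mathcal P(t)$ with values in this interval.

a) If some $\beta_j$ is nonzero, then $\mathcal K_t\neq\emptyset$ for all small $t$.

b) Suppose that the data are twice continuously differentiable, LICQ holds on $M_t$, and all points of $\mathcal K_t$ are nondegenerate. Then, for small $t$ and each $j$, at least $\beta_j$ of them have quadratic index $j$.

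c) If the regularization is optimal and $\bar z$ is the only T-stationary point of value $\alpha$, then the $z$-parts of all points of $\mathcal K_t$ converge to $\bar z$ as $t\to0$.
\end{theorem}
\begin{proof}
Let $\varepsilon=\delta/4$, $a\in[\alpha-3\varepsilon,\alpha-2\varepsilon]$, and $b\in[\alpha+2\varepsilon,\alpha+3\varepsilon]$. For small $t$, (\ref{eq:interleave}) gives maps of pairs
\[
(Z^{\alpha+\varepsilon},Z^{\alpha-4\varepsilon})\xrightarrow{\ \iota_t\ }(M_t^b,M_t^a)\xrightarrow{\ r\circ\pr\ }(Z^{\alpha+4\varepsilon},Z^{\alpha-\varepsilon}).
\]
Their composition is homotopic to the inclusion via $r\big((1-\lambda)z+\lambda\pr(\iota_t(z))\big)$, $\lambda\in[0,1]$. By Lemma \ref{lem:deform}, this inclusion induces an isomorphism between homology groups of dimension $\beta_j$. Hence, $\dim H_j(M_t^b,M_t^a)\ge\beta_j$.

Now a) follows from Lemma \ref{lem:deform} for $M_t$. In b), the set $\mathcal K_t$ is finite, and we choose $a,b$ different from its values. The Morse inequalities for nonlinear programs \cite{jjt} say that at least $\dim H_j(M_t^b,M_t^a)$ KKT points with values between $a$ and $b$ have quadratic index $j$. In c), the $z$-parts are bounded. Each accumulation point is T-stationary with value in $[\alpha-\delta,\alpha+\delta]$, so it equals $\bar z$.
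\end{proof}

\begin{remark}[Nondegenerate T-stationary points]
Let $Z$ be the feasible set of an MPCC, MPVC, MPOC, or MPSC satisfying the tailored LICQ. Suppose that $\bar z$ is the only T-stationary point with value near $\alpha$, and that it is nondegenerate with T-index $j$. Then one $j$-cell is attached at level $\alpha$ \cite[Theorem 8]{shikhman}, so $\beta_j=1$. By Theorem \ref{thm:index}, every qualified optimal regularization with nondegenerate subproblems approximates $\bar z$ by KKT points of quadratic index $j$. For the Scholtes-type regularization, such points were constructed directly in \cite{ls-ccop,ls-mpcc}. Their local uniqueness is not asserted here.
\end{remark}

\section*{Conclusions}

T-stationarity was introduced to describe lower level sets. It is also exactly the first-order information that smooth regularization can deliver: no scheme excludes a topological normal, and one scheme excludes all other vectors. The saddle points found in \cite{ls-ccop} for the Scholtes-type regularization are therefore caused by the constraint set itself. A stronger guarantee has to use something beyond approximate first-order conditions of smooth subproblems, such as second-order information, descent properties of the solver, or branching. Theorem \ref{thm:upper} is an existence result and gives no bound on the degree of $G_t$. For the standard classes the Scholtes-type regularization is an optimal scheme of degree two. It remains open which other constraint sets have optimal regularizations of low degree.

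\end{document}
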